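# Between PPI++ and Rogan–Gladen: Exact Minimax Error for LLM-as-a-Judge Evaluation with Fewer Labels than Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge can be debiased with a small human-labeled calibration set, either by prediction-powered inference (PPI) or by the Rogan–Gladen (RG) correction. Chen et al. (2026) show that PPI is the more efficient of the two for binary labels. They leave open the case of label shift, where RG stays valid and PPI does not, and they note that RG has no direct analogue for continuous labels. We determine how accurate *any* estimator can be under label shift when the $K$ classes outnumber the $m$ human labels. Suppose that the calibration design is balanced, the test set has size of order $m$, and the judge errs with probability at most $\varepsilon<1/2$ in every class. For $m=K^\alpha$, the minimax error converges to a step function of $\alpha$, with jumps at $1/2,2/3,3/4,\dots$. We compute its height for every bounded score. For a balanced pass rate and relative shifts of size at most $b\le1$, the height is
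$$\frac b2\left(\frac{\varepsilon}{1-\varepsilon}\right)^{\lfloor 1/(1-\alpha)\rfloor}.$$
The optimal estimators truncate a series whose first term is `PPI++` and whose sum is the RG formula. For continuous labels, no estimator is uniformly consistent, and `PPI++` with a clipped score and $\lambda=1/(1-\varepsilon)$ is asymptotically minimax. Finally, confidence intervals that are valid under label shift have optimal width of order $\min\{1,K^{1/2}m^{-3/4}\}$ even when no shift occurs.

## 1 Introduction

Large language models (LLMs) now grade model outputs on much richer scales than "correct" or "incorrect". A judge may assign a fine-grained error category, return a real-valued score, or fill in a rubric. A rubric with twenty binary items already has about a million possible outcomes. The reported result is usually a single number, such as a mean score or a pass rate, computed from:

- a *test set* that carries the judge's labels alone, and
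- a *calibration set* that carries human labels as well.

Chen et al. (2026) compare two ways of combining these sets. The Rogan–Gladen estimator (Rogan and Gladen, 1978) inverts the judge's confusion matrix. PPI and `PPI++` (Angelopoulos et al., 2023a,b) subtract an estimate of the judge's average bias. For binary labels drawn from one population, Chen et al. prove that tuned `PPI++` is efficient and that RG has the largest variance of the three. The case for RG is that it remains valid under *label shift*, in which class frequencies change while the judge's behavior within each class does not (C. Lee et al., 2025; see Fiedler, 2026, for failures of this assumption). Chen et al. list label shift as future work, and they observe that RG extends to finitely many classes but not directly to continuous labels. This leads to our question: *How much of the judge's bias can any method remove under label shift as the label space grows?*

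The label-shift literature gives error bounds for confusion-matrix inversion and likelihood methods (Lipton et al., 2018; Azizzadenesheli et al., 2019; Garg et al., 2020), confidence regions for the class weights (Li et al., 2026), and minimax rates for a fixed number of classes (Vaz et al., 2019). These guarantees rest on learning the judge's behavior class by class, which is impossible when most classes never occur in the calibration set. For continuous labels, S. Lee et al. (2023) obtain root-$m$ estimators under smoothness conditions. To our knowledge, no earlier work gives the minimax error with fewer labels than classes, or shows that it can tend to zero.

Our methods draw on several earlier ideas. Estimating a matrix inverse from random paths goes back to von Neumann and Ulam (Forsythe and Leibler, 1950). Kong and Valiant (2018), whose approach is closest to ours, use unbiased estimates of matrix powers to estimate explained variance from fewer samples than dimensions. Higher-order influence functions (Robins et al., 2008) have a similar chain structure. Our lower bounds combine paired perturbations (Paninski, 2008) with hidden parities, which produce exponents of the form $1-1/t$ in streaming problems (Verbin and Yu, 2011). The new ingredient is a least favorable judge that matches the truncation error of the series exactly, at every order.

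We prove that (1) the minimax error is an explicit step function of $\log m/\log K$, and it vanishes exactly when $m\ge K^{1-o(1)}$; (2) for continuous labels, no estimator improves on the first step, which `PPI++` attains; and (3) the efficiency loss that Chen et al. found for RG affects every shift-robust confidence interval, and it grows polynomially when there are many classes.

## 2 Review of Calibration Methods with Many Classes

### 2.1 Problem setup

The human label $Y$ and the judge's label $\hat Y$ take values in $\{1,\dots,K\}$. Class $y$ has a known score $f(y)\in[0,1]$. The judge has an unknown confusion matrix $C(y,z)=\Pr(\hat Y=z\mid Y=y)$. We write distributions as row vectors and scores as column vectors.

We observe two independent samples. The **calibration set** consists of $m$ i.i.d. pairs $(Y_j,\hat Y_j)$, with $Y_j$ drawn from the uniform distribution $\pi$. The **test set** consists of $n$ i.i.d. judge labels whose unobserved human labels have an unknown distribution $\nu$. The judge's label therefore has law $p=\pi C$ in the calibration set and $q=\nu C$ in the test set. The target is the mean human score in the test population,
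$$\theta=\nu f .$$

Fix known constants $\varepsilon\in(0,1/2)$ and $b\in(0,1]$. The model consists of all $(\nu,C)$ such that
$$C(y,y)\ge1-\varepsilon\quad\text{and}\quad\left|\frac{\nu(y)}{\pi(y)}-1\right|\le b\qquad\text{for every }y. \tag{1}$$
The minimax error is
$$\mathcal R=\inf_{\hat\theta}\ \sup_{(\nu,C)}\ \bigl\{\mathbb E(\hat\theta-\theta)^2\bigr\}^{1/2}.$$
Throughout, we write
$$\rho=\frac{\varepsilon}{1-\varepsilon},\qquad A=(1+\rho)C-I,\qquad d=\nu-\pi .$$
By (1), the matrix $A$ is nonnegative and each of its rows sums to $\rho<1$.

### 2.2 Rogan–Gladen estimator

Since $C=(1-\varepsilon)(I+A)$, the confusion matrix is invertible, and
$$\theta=qC^{-1}f,\qquad \|q-p\|_1\ge(1-2\varepsilon)\|d\|_1. \tag{2}$$
The RG estimator substitutes empirical versions of $q$ and $C$. The inversion is well conditioned: if $C$ were known, the root mean squared error would be at most $1/\{2(1-2\varepsilon)\sqrt n\}$ for every $K$. When $m<K$, however, some rows of the empirical confusion matrix are empty and RG is undefined.

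### 2.3 Power-tuned PPI (`PPI++`)

For a surrogate score $g$ and a coefficient $\lambda$, the `PPI++` estimator is
$$\hat\theta_{\mathrm{PPI++}}(\lambda,g)=\frac1m\sum_{\text{cal}}f(Y_j)+\lambda\left\{\frac1n\sum_{\text{test}}g(\hat Y_i)-\frac1m\sum_{\text{cal}}g(\hat Y_j)\right\}. \tag{3}$$
Ordinary PPI takes $\lambda=1$ and $g=f$. When $\nu=\pi$, it is unbiased and has error $O(n^{-1/2}+m^{-1/2})$ for every $K$. Under label shift, its bias is $d(C-I)f$, which does not decrease with the sample sizes.

## 3 The exact minimax error via a hierarchy of corrections

With many classes, PPI is biased and RG cannot be computed. We therefore ask:

> *What is the smallest error attainable in model (1) when $m<K$, and which estimator attains it?*

The two methods are the ends of one expansion. Expanding $(I+A)^{-1}$ in (2) gives
$$\theta=\pi f+(1+\rho)\sum_{t=0}^{\infty}(-1)^t(q-p)A^tf. \tag{4}$$
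Stopping at $t=0$ gives the mean of `PPI++` with $\lambda=1+\rho=1/(1-\varepsilon)$. The full sum is the RG formula. Each term in between is a polynomial in $C$, so it can be estimated without learning $C$.

**The step heights.** Let $F^{-1}$ be the quantile function of $f(Y)$ under $\pi$. For $0\le x\le1/2$ and integers $J\ge0$, define
$$\omega(x)=\int_0^x\{F^{-1}(1-u)-F^{-1}(u)\}\,du,\qquad x_J=\frac{\rho^{J+1}}2,\qquad \Delta_J=b\,\omega(x_J). \tag{5}$$
The function $\omega$ is nondecreasing, concave and 1-Lipschitz. For a *balanced pass rate*, where $f=1$ on half of the classes and $f=0$ on the rest, $\omega(x)=x$. For evenly spaced scores on $[0,1]$, $\omega(x)\to x(1-x)$ as $K\to\infty$.

**The estimator of order $J$.** Let $f_-=F^{-1}(x_J)$ and $f_+=F^{-1}(1-x_J)$. Define the clipped and centered score
$$g_J=\min\{\max(f,f_-),f_+\}-\tfrac12(f_-+f_+).$$
From the calibration set, take a pilot fold and folds $I_0,\dots,I_J$, all disjoint and of size $r=\lfloor m/(J+2)\rfloor$.

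Let $H$ be the set of classes that the judge reports in the pilot fold, and let $D$ be the diagonal matrix with entries $\mathbf 1\{z\notin H\}$. Multiplying by $D$ discards the classes that the judge reports very often, which would otherwise inflate the variance. Diakonikolas and Kane (2016) use a pilot sample for a similar purpose.

Let $\hat q$ and $\hat p$ be the empirical laws of the judge's labels in the test set and in $I_0$. With $\delta_y$ the unit row vector at $y$, set
$$\hat A_t=\frac Kr\sum_{j\in I_t}\delta_{Y_j}^\top\bigl\{(1+\rho)\delta_{\hat Y_j}-\delta_{Y_j}\bigr\},\qquad t=1,\dots,J,$$
so that $\mathbb E\hat A_t=A$. The estimator is
$$\hat u_0=(1+\rho)(\hat q-\hat p)D,\qquad \hat u_t=\hat u_{t-1}\hat A_tD,\qquad \hat\theta_J=\pi f+\sum_{t=0}^J(-1)^t\hat u_tg_J. \tag{6}$$
It can be computed in one pass through the folds.

**Proposition 1 (Upper bound).** *For each $J\ge0$ there is a constant $c_J$ such that, whenever $J+2\le m\le K$ and (1) holds,*
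$$\bigl\{\mathbb E(\hat\theta_J-\theta)^2\bigr\}^{1/2}\le\Delta_J+\frac mK+c_J\left\{\frac{(K/m)^J}{\min(n,m)}\right\}^{1/2}.$$

**Proposition 2 (Lower bound).** *For each $J\ge0$ there is a constant $c_{J,\varepsilon}$ such that, for all $K,n,m$ and $f$,*
$$\mathcal R\ge\Delta_J\left\{1-\min(n,K)\left(\frac{4m}K\right)^{J+1}\right\}-\frac{c_{J,\varepsilon}}K .$$

The lower bound arranges the classes in $J+2$ layers, and the judge's errors lead from each layer to the next. The shift in each layer is chosen to cancel the imbalance in the errors arriving from the previous one. The test set therefore shows a shift only in the first layer, while the change in $\theta$ comes from the last. Relating the two requires a chain of $J+1$ calibration errors, and such a chain is unlikely to be observed.

The two bounds have the same leading constant, which gives our main result.

**Proposition 3 (Exact minimax error).** *Let $K,m\to\infty$ with $n/m\to\gamma_1\in(0,\infty)$. The score $f$ may vary with $K$.*

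*(i) If $m/K^{J/(J+1)}\to\infty$ and $m/K^{(J+1)/(J+2)}\to0$ for a fixed $J\ge0$, then*
$$\mathcal R=b\,\omega\!\left(\frac{\rho^{J+1}}2\right)+o(1),$$
*and $\hat\theta_J$ attains this error.*

*(ii) Suppose that $\omega(1/2)$ is bounded away from zero. Then $\mathcal R\to0$ if and only if $\liminf\,(\log m/\log K)\ge1$.*

The quantity $\omega(1/2)$ is the mean absolute deviation of the score from its median, so the condition in (ii) excludes only nearly constant scores.

**Table 1.** Limits given by Proposition 3 for $m=K^\alpha$, a judge with 80% accuracy in every class, and $b=1$.

| Range of $\alpha$ | Optimal order $J$ | Balanced pass rate | Evenly spaced scores |
|---|---|---|---|
| $(0,1/2)$ | 0 (`PPI++`) | 0.1250 | 0.1094 |
| $(1/2,2/3)$ | 1 | 0.0313 | 0.0303 |
| $(2/3,3/4)$ | 2 | 0.0078 | 0.0078 |

**More labels help only at the thresholds.** Increasing the budget from $K^{0.51}$ to $K^{0.66}$ leaves the limiting error unchanged. Crossing $K^{2/3}$ multiplies the error for a pass rate by exactly $\rho$, the odds that the judge errs.

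**The confusion matrix need not be learned.** With $m$ of order $K/\log K$, almost every class is absent from the calibration set. Part (ii) shows that $\theta$ can nevertheless be estimated consistently, with no structure imposed on the judge's errors beyond (1).

**A larger test set gains at most one step.** If $m/K^{(J+1)/(J+2)}\to0$, then Proposition 2 at order $J+1$ gives $\mathcal R\ge\Delta_{J+1}-o(1)$, however large $n$ is.

**Larger shifts give the same steps for a pass rate.** Suppose that the bound on the shift is weakened to $\nu\le\Gamma\pi$, for a fixed $\Gamma\ge2$. For a balanced pass rate, the limit in (i) is still $\rho^{J+1}/2$ (Appendix A.3).

## 4 Beyond finitely many classes: Continuous labels

Now let $Y,\hat Y\in[0,1]$ and $f(y)=y$, and let $\pi$ be any known distribution without atoms. The counterpart of (1) is
$$\Pr(\hat Y=y\mid Y=y)\ge1-\varepsilon\ \text{ for every }y,\qquad (1-b)\pi\le\nu\le(1+b)\pi. \tag{7}$$
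Define $\omega$, $\Delta_0$ and $g_0$ as before, and let $\mathcal R_{\mathrm{cont}}$ be the minimax error over (7).

This model is favorable to the judge, which returns the exact human score most of the time. The mean is identified, because $\|(\nu-\nu')C\|_1\ge(1-2\varepsilon)\|\nu-\nu'\|_1$ for any two test distributions $\nu$ and $\nu'$.

**Proposition 4 (Continuous labels).** *For all $n,m\ge1$,*
$$\Delta_0\ \le\ \mathcal R_{\mathrm{cont}}\ \le\ \Delta_0+\frac2{\sqrt{\min(n,m)}} .$$
*The upper bound is achieved by $\hat\theta_{\mathrm{PPI++}}\bigl(1/(1-\varepsilon),g_0\bigr)$.*

Since $\Delta_0>0$, the missing analogue of RG noted by Chen et al. cannot be supplied by any uniformly consistent estimator in this model. For uniform scores with $\varepsilon=0.2$ and $b=1$, the worst-case error is at least $7/64$ at every sample size. Robins and Ritov (1997) give other identified means that cannot be estimated uniformly without smoothness. Here we also obtain the exact size of the failure and an estimator that attains it.

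## 5 The price of robustness when there is no shift

Chen et al. compare RG with PPI when the two samples come from the same population. We make the same comparison for every procedure that guards against label shift.

Call a confidence interval *shift-robust* if it covers $\theta$ with probability at least $0.9$ throughout model (1). Let $\mathcal W$ be the infimum of all $w$ for which some shift-robust interval satisfies
$$\Pr(\text{width}\le w)\ge0.9\qquad\text{whenever }\nu=\pi\text{ and }C\text{ satisfies (1)}.$$
The interval is thus required to be short only when there is no shift.

**Proposition 5 (Optimal width).** *Let $m\to\infty$ and $n/m\to\gamma_1\in(0,\infty)$, with $m\le K^\alpha$ for a fixed $\alpha\in(0,1)$. If $\omega(1/2)$ is bounded away from zero, then*
$$\mathcal W\asymp\min\bigl\{1,\ K^{1/2}m^{-3/4}\bigr\}.$$

PPI intervals have width $O(m^{-1/2})$. Robustness therefore costs a factor of order at least $\min\{m^{1/2},K^{1/2}m^{-1/4}\}\ge m^{1/4}$, whereas RG loses only a constant factor for binary labels. The rate in Proposition 5 is also the smallest distance $\|q-p\|_1$ that a two-sample test can detect (Chan et al., 2014). Certifying that one mean score has not moved is thus as hard as certifying that the whole distribution has not moved.

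## 6 Discussion

`PPI++` and RG are the first term and the sum of a single series. Under label shift, the number of human labels determines how many terms can be estimated, and no procedure asymptotically improves on the worst-case error left by the remaining terms. For rich label spaces, these results favor drawing human labels from the population being evaluated, where the methods of Chen et al. apply and the error of PPI does not grow with $K$.

Our upper bounds assume a known bound $\varepsilon$ and, for $J\ge1$, a balanced calibration design. The lower bounds remain valid in any larger model, including one in which $\pi$ is unknown. They concern estimators that use only the two samples of labels, so covariates or structure in the judge's errors could circumvent them. The constants $c_J$ grow quickly with $J$, and we have not studied the estimators empirically. The exact error at the thresholds $m\asymp K^{J/(J+1)}$ and the step heights for unknown $\pi$ remain open.

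## A Proofs of Propositions

### A.1 Proof of Proposition 1

Write $g=g_J$, $B=AD$ and $u=(1+\rho)(q-p)=d(I+A)$. We have $\|g\|_\infty\le(f_+-f_-)/2\le1/2$, and $\|Bh\|_\infty\le\rho\|h\|_\infty$ for every $h$. Below, $c_J$ denotes a constant that depends only on $J$ and may change between lines.

**Step 1: The effect of clipping.** Up to an additive constant, $f-g$ equals $\max(f-f_+,0)-\max(f_--f,0)$. The absolute value of this function has $\pi$-mean $\omega(x_J)-x_J(f_+-f_-)$. Since $d$ has total mass zero, $|d|\le b\pi$ and $\rho^{J+1}=2x_J$, it follows that
$$|d(f-g)|+b\rho^{J+1}\|g\|_\infty\le\Delta_J. \tag{8}$$

**Step 2: Conditional bias.** The folds are independent, so $\mathbb E[\hat u_t\mid H]=uDB^t$. Moreover, $uD=d(I+B)-d(I-D)$. The alternating sum therefore telescopes:
$$\mathbb E[\hat\theta_J\mid H]-\theta=-d(f-g)+(-1)^JdB^{J+1}g-d(I-D)\sum_{t=0}^J(-B)^tg .$$
By (8), the first two terms together have absolute value at most $\Delta_J$. Since $|H|\le r$, the last term has absolute value at most $(br/K)(J+1)/2\le m/K$.

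**Step 3: Second moments of $\hat u_t$.** Define
$$M_t(z)=\mathbb E[\hat u_t(z)^2\mid H],\qquad W(z)=\mathbf 1\{z\notin H\}\{1+rp(z)\},\qquad n_0=\min(n,r).$$
Entrywise, $|q-p|=|dC|\le p$. Hence
$$M_0(z)\le4\cdot\mathbf 1\{z\notin H\}\left\{p(z)^2+\frac{2p(z)}n+\frac{p(z)}r\right\}\le\frac{12}{n_0}\,p(z)W(z). \tag{9}$$

Let $Q=(4C+I)/5$, which is a stochastic matrix. For a fixed row vector $x$ and column vector $h$, the inequality $\{(1+\rho)h(\hat Y)-h(Y)\}^2\le8h(\hat Y)^2+2h(Y)^2$ gives
$$\operatorname{Var}(x\hat A_th)\le\frac{10K}r\sum_{y,z}x(y)^2Q(y,z)h(z)^2. \tag{10}$$
Next, $0\le A\le2C$ and $\sum_yC(y,z)=Kp(z)$. By Cauchy–Schwarz,
$$\{(xA)(z)\}^2\le4Kp(z)\sum_yx(y)^2C(y,z)\le5Kp(z)\sum_yx(y)^2Q(y,z).$$
Apply these two bounds conditionally, with $x=\hat u_{t-1}$ and $h$ the indicator of $z$. Adding them yields
$$M_t(z)\le\frac{10K}r\,W(z)\sum_yM_{t-1}(y)Q(y,z).$$
Iterating this inequality and using (9),
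$$\sum_zM_t(z)\le\frac{12}{n_0}\left(\frac{10K}r\right)^t\sum_{z_0,\dots,z_t}p(z_0)\prod_{i=1}^tQ(z_{i-1},z_i)\prod_{i=0}^tW(z_i).$$
Since $\Pr(z\notin H)\le e^{-rp(z)}$, Hölder's inequality gives
$$\mathbb E\prod_{i=0}^tW(z_i)\le\max_z\mathbb E\,W(z)^{t+1}\le\sup_{s\ge0}(1+s)^{t+1}e^{-s}\le(t+1)^{t+1}.$$
The weights $p(z_0)\prod_iQ(z_{i-1},z_i)$ sum to one. Therefore
$$\mathbb E\|\hat u_t\|_2^2\le\frac{c_J}{n_0}\left(\frac Kr\right)^t,\qquad 0\le t\le J. \tag{11}$$

**Step 4: Conclusion.** For each $t\le J$,
$$\hat u_tg-uDB^tg=(\hat u_0-uD)B^tg+\sum_{i=1}^t\hat u_{i-1}(\hat A_i-A)DB^{t-i}g .$$
The first term has second moment at most $1/n+1/r$. In the $i$th summand, $\hat A_i$ is independent of $(\hat u_{i-1},H)$. By (10) and (11), that summand has second moment at most $c_J(K/r)^i/n_0$. Since $m/(2J+4)\le r\le K$, Minkowski's inequality and Step 2 give the stated bound. $\square$

### A.2 Proof of Proposition 2

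**Step 1: A layered judge.** We describe a construction that is also used in Appendix A.5. Order the classes so that $f$ is nondecreasing. Fix an integer $L\ge1$ and define
$$w_i=(1-\rho)\rho^i\quad(0\le i<L),\qquad w_L=\rho^L .$$
These weights sum to one.

Take positive integers $k_0,\dots,k_L$ with $2\sum_ik_i\le K$. We form layers $V_0,\dots,V_L$, where $V_i$ consists of $k_i$ pairs of classes and all pairs are disjoint. The last layer consists of the extreme pairs $\{j,K+1-j\}$ for $j\le k_L$. Every other pair consists of two consecutive classes. For $i<L$, let $T_i$ be a stochastic matrix from $V_i$ to $V_{i+1}$ whose columns all sum to $k_i/k_{i+1}$.

Give each pair $v$ a sign $s_v\in\{\pm1\}$, with a common value $s_v=\sigma$ on $V_L$. Set $\chi(y)=s_v$ if $y$ is the larger class of $v$, and $\chi(y)=-s_v$ if it is the smaller. Choose $\tau\ge0$ such that the amplitudes $a_i=\tau w_i/k_i$ are all at most $b$. Define
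$$\nu(y)=\frac{1+a_i\chi(y)}K\ \text{ for $y$ in layer $i$},\qquad \nu(y)=\frac1K\ \text{ outside the layers}.$$

The judge is always correct outside the layers. On a class $y$ in a pair $v\in V_i$, it is correct with probability $1-\varepsilon$. Otherwise it errs as follows:

- If $i<L$, it draws a pair $v'$ from $T_i(v,\cdot)$ and reports the class $z\in v'$ with $\chi(z)=-\chi(y)$.
- If $i=L$, it reports the other class of $v$.

For every choice of signs, $(\nu,C)$ satisfies (1).

**Lemma 1.** *For $z$ in layer $0$, $q(z)=(1-\varepsilon)\{1+a_0\chi(z)\}/K$. For every other class, $q(z)$ depends neither on the signs nor on $\tau$. Moreover,*
$$\bigl|\theta-\pi f-\sigma a_L\,\omega(k_L/K)\bigr|\le\frac{\max_ia_i}K .$$

*Proof.* No errors enter layer $0$, which gives the first claim. Outside the layers, $q(z)=1/K$. For $z$ in layer $i$ with $0<i<L$,
$$Kq(z)=(1-\varepsilon)\{1+a_i\chi(z)\}+\varepsilon\frac{k_{i-1}}{k_i}\{1-a_{i-1}\chi(z)\}.$$
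The coefficient of $\chi(z)$ is $\tau\{(1-\varepsilon)w_i-\varepsilon w_{i-1}\}/k_i=0$.

For $i=L$, the errors within the pair add $\varepsilon\{1-a_L\chi(z)\}$ to the right side. The coefficient becomes $\tau\{(1-2\varepsilon)w_L-\varepsilon w_{L-1}\}/k_L$. This is also zero, because $1-2\varepsilon=(1-\varepsilon)(1-\rho)$.

The last layer contributes exactly $\sigma a_L\omega(k_L/K)$ to $\theta-\pi f$. The other pairs are disjoint pairs of consecutive classes, so their score gaps sum to at most one. Their total contribution is thus at most $\max_ia_i/K$ in absolute value. $\square$

**Step 2: Separation of the targets.** Take $L=J+1$ and $k_i=\lfloor w_iK/2\rfloor$, and let every $T_i$ have uniform rows. We may assume that all $k_i\ge1$. Otherwise $K$ is bounded in terms of $(J,\varepsilon)$, and the proposition holds for a large enough $c_{J,\varepsilon}$.

Set $\tau=b\min_i(k_i/w_i)$. Then every $a_i\le b$, and
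$$a_L\ge b\left(1-\frac2{K\min_iw_i}\right),\qquad \omega(k_L/K)\ge\omega(x_J)-\frac1K .$$
By Lemma 1, every choice of signs satisfies
$$\sigma(\theta-\pi f)\ge\Delta,\qquad\text{where }\Delta=\Delta_J-c_{J,\varepsilon}/K. \tag{12}$$
Let $P_\sigma$ be the law of the data when the signs outside $V_L$ are independent and uniform.

**Step 3: The two laws agree unless a chain is observed.** Form a graph whose vertices are the pairs. Join two distinct pairs whenever some calibration observation has $Y_j$ in one and $\hat Y_j$ in the other. Let $E$ be the event that a pair in $V_0$ containing a test label is connected to $V_L$.

By Lemma 1, the likelihood depends on the signs in only two ways: through the products $s_vs_{v'}$ along edges of the graph, and through the signs of the pairs in $V_0$ that contain a test label.

Fix a data set outside $E$, and flip every sign in the components that meet $V_L$. This preserves all of these quantities. It is also a bijection from the sign vectors with $\sigma=1$ to those with $\sigma=-1$. Hence $P_1$ and $P_{-1}$ agree outside $E$, and their total variation distance satisfies $\mathrm{TV}(P_1,P_{-1})\le P_1(E)$.

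**Step 4: Chains are rare.** Condition on the signs. We have $k_{i-1}/k_i\le2w_{i-1}/w_i\le2/\rho$. A single calibration observation therefore creates an edge at a given pair with probability at most
$$\frac{2\varepsilon}K+\frac{2\varepsilon}K\cdot\frac2\rho\le\frac4K .$$
If $v\in V_0$ is connected to $V_L$, then a simple path with $L$ edges starts at $v$. Its edges come from $L$ distinct observations. There are at most $m^L$ ordered choices of these observations. Summing over the successive vertices of the path bounds the probability of such a path by $(4m/K)^L$.

At most $\min(n,K)$ pairs contain a test label, and the two samples are independent given the signs. Thus
$$P_1(E)\le\min(n,K)(4m/K)^L .$$

**Step 5: Conclusion.** We may assume that $\Delta>0$ and that the last bound is below one, since the claim is otherwise trivial. For any estimator, (12) gives
$$|\hat\theta-\theta|\ge\max\{\Delta-\sigma(\hat\theta-\pi f),\,0\}.$$
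The right sides for $\sigma=1$ and $\sigma=-1$ sum to at least $2\Delta$. Integrating against $\min(P_1,P_{-1})$ shows that the average of the two mean absolute errors is at least $\Delta\{1-P_1(E)\}$. Root mean squared error is at least mean absolute error, so the proposition follows. $\square$

### A.3 Proof of Proposition 3

**Part (i).** The assumptions imply that $m/K\to0$, that $(K/m)^J/\min(n,m)\to0$, and that $n(4m/K)^{J+1}\to0$. Propositions 1 and 2 now give the result.

**Part (ii).** Suppose that $\liminf(\log m/\log K)\ge1$. Fix $J$ and $\alpha\in(J/(J+1),1)$. Apply Proposition 1 using only $\lceil K^\alpha\rceil$ observations from each sample. This gives $\limsup\mathcal R\le\rho^{J+1}/2$. Since $J$ is arbitrary, $\mathcal R\to0$.

Otherwise, $m\le K^\alpha$ along a subsequence, for some $\alpha<1$. Choose $J$ with $(J+1)(1-\alpha)>1$. Along that subsequence, Proposition 2 gives $\mathcal R\ge\Delta_J-o(1)$. By concavity, $\Delta_J\ge b\rho^{J+1}\omega(1/2)$, which is bounded away from zero. $\square$

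**Larger shifts.** Consider a balanced pass rate under the assumption $\nu\le\Gamma\pi$. This model contains (1) with $b=1$, which gives the lower bound $\rho^{J+1}/2-o(1)$.

For the upper bound, modify (6) by setting $\hat p=0$, replacing $\pi f$ by $1/2$, and using $g=f-1/2$. Then $\theta=1/2+\nu g$ and $u=\nu(I+A)$. The telescoping in Step 2 of Appendix A.1, with $\nu$ in place of $d$, bounds the conditional bias by $\rho^{J+1}/2+\Gamma m/K$. Since $q\le\Gamma p$, inequality (9) holds with $4\Gamma^2$ in place of $12$. The remaining steps are unchanged, apart from constants that now depend on $\Gamma$.

### A.4 Proof of Proposition 4

**Step 1: Upper bound.** Under (7), $A=(1+\rho)C-I$ is a nonnegative kernel of total mass $\rho$, and the proof of (8) applies unchanged. The estimator has bias $-d(f-g_0)+dAg_0$, which is at most $\Delta_0$ in absolute value.

The variables $(1+\rho)g_0(\hat Y)$ and $Y-(1+\rho)g_0(\hat Y)$ have ranges of length at most $2$ and $3$. The variance of the estimator is therefore at most $1/n+9/(4m)\le4/\min(n,m)$.

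**Step 2: Embedding the discrete model.** Divide $[0,1]$ into $K$ consecutive intervals, each of $\pi$-mass $1/K$. Let $\pi_k$ be $\pi$ conditioned on the $k$th interval, and let $f_K(k)$ be the mean of $\pi_k$. The function $\omega_K$ associated with $f_K$ agrees with $\omega$ at multiples of $1/K$. Both are 1-Lipschitz, so $\omega_K\to\omega$ uniformly.

Given a discrete instance $(\nu,C)$ satisfying (1), take $\sum_k\nu(k)\pi_k$ as the test distribution. For $y$ in the $k$th interval, let the judge draw $z$ from $C(k,\cdot)$. It reports $y$ if $z=k$, and an independent draw from $\pi_z$ otherwise. This instance satisfies (7) and has mean $\nu f_K$.

**Step 3: Conclusion.** The continuous data can be simulated from the discrete data without knowing $(\nu,C)$. A test label $z$ is replaced by a draw from $\pi_z$. A calibration pair $(k,z)$ is replaced by independent draws from $\pi_k$ and $\pi_z$ if $k\ne z$, and by two copies of one draw from $\pi_k$ if $k=z$.

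Proposition 2 with $J=0$ therefore gives
$$\mathcal R_{\mathrm{cont}}\ge b\,\omega_K(\rho/2)\left(1-\frac{4nm}K\right)-\frac{c_{0,\varepsilon}}K .$$
Letting $K\to\infty$ with $n$ and $m$ fixed completes the proof. $\square$

### A.5 Proof of Proposition 5

**Step 1: Upper bound.** We use the following result of Chan et al. (2014). For any two distributions $p,q$ on $K$ points and any $\eta\in(0,1)$, a test using $O(\max\{K^{2/3}\eta^{-4/3},K^{1/2}\eta^{-2}\})$ samples from each distinguishes $p=q$ from $\|p-q\|_1\ge\eta$ with probability at least $2/3$. A majority vote over a constant number of repetitions raises this probability to $0.9$.

Since $m\le K$, our samples suffice for $\eta=c_1K^{1/2}m^{-3/4}$, where $c_1$ is a large constant. If $\eta\ge1$, or if the test rejects $p=q$, report $[0,1]$. Otherwise report $\pi f\pm\eta/\{2(1-2\varepsilon)\}$.

When $\|p-q\|_1<\eta$, both intervals cover $\theta$, by (2) and the bound $|\theta-\pi f|\le\|d\|_1/2$. When $\|p-q\|_1\ge\eta$, we report $[0,1]$ with probability at least $0.9$. The interval is thus shift-robust. If $\nu=\pi$, its width is $O(\min\{1,\eta\})$ with probability at least $0.9$.

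**Step 2: Two priors.** For the lower bound, let $M=2\max(n,m)$ and fix an integer $L>1/(1-\alpha)$, so that $K(M/K)^L\to0$. Use the construction in Step 1 of Appendix A.2, with $k_i=k=\lfloor K/(4L+4)\rfloor$ and each $T_i$ a perfect matching. The pairs then form $k$ disjoint chains with $L$ links each. Take $\sigma=1$, independent uniform signs outside $V_L$, and amplitudes $a_i=aw_i$.

The null prior has $a=0$, so that $\nu=\pi$. The alternative prior has
$$a=c\min\{1,K^{1/2}m^{-3/4}\}$$
for a small constant $c\in(0,b]$. By Lemma 1 and the concavity of $\omega$, there is a constant $c'>0$ such that, for large $K$, every draw from the alternative satisfies
$$\theta-\pi f\ge a\left\{\rho^L\,\frac{2k}K\,\omega(1/2)-\frac1K\right\}\ge c'a. \tag{13}$$

We now add frequently reported classes that mask the shift. This device comes from lower bounds for two-sample testing (Valiant, 2011; Chan et al., 2014). Let $S$ be the set of classes outside the layers, so that $|S|\ge K/2$. Put
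$$\kappa=\frac1{400},\qquad \beta=\frac{M\varepsilon|S|}{2Kk\kappa}\asymp\frac mK .$$
Mark each pair $v\in V_0$ independently with probability $\beta$. Let $\xi_v$ indicate that $v$ is marked, and let $N=\sum_v\xi_v$.

If $N\ge1$, modify the judge on $S$: with probability $\varepsilon$, it reports a uniformly random class from the marked pairs. This modification preserves (1) and (13).

**Step 3: Making the chains independent.** Replace both sample sizes by independent $\mathrm{Poisson}(M)$ variables. These are at least $n$ and $m$ with probability $1-o(1)$, so it suffices to bound total variation in the new experiment. Given the signs and marks, all counts are independent Poisson variables.

In each sample, the errors from $S$ contribute mean $\kappa k\beta/N$ to each class of a marked pair. Define an *idealized experiment* by replacing this mean with $\kappa$, and by letting the judge be correct on $S$ at rate $1-\varepsilon$ even when $N=0$.

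Two product Poisson laws with means $\lambda_i$ and $\lambda_i'$ satisfy $\mathrm{TV}^2\le\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2$. Given the signs and marks, with $N\ge1$, this sum is at most
$$4N\kappa\left(\sqrt{k\beta/N}-1\right)^2\le4\kappa\,\frac{(N-k\beta)^2}{k\beta}.$$
The right side has expectation at most $4\kappa$, and $\Pr(N=0)\to0$ because $k\beta\asymp m$. Under either prior, idealization therefore changes the law of the data by at most $2\sqrt\kappa+o(1)=0.1+o(1)$ in total variation.

In the idealized experiment, condition on the calibration observations whose human label lies in a layer. These have the same law under both priors. The probability that they include an error along every link of some chain is at most $k(M/K)^L=o(1)$. Outside this event, the signs in $V_0$ remain independent and uniform, because flipping all signs of a chain before an unobserved link preserves the likelihood.

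It remains to compare $k$ independent triples $(X_+,X_-,Z)$, one for each $v\in V_0$. Here $X_+$ and $X_-$ count the test labels in the larger and smaller class of $v$, and $Z$ counts the calibration errors from $S$ into $v$. By Lemma 1, all other data have the same conditional law under both priors. Given $s_v$ and $\xi_v$, the triple is product Poisson with mean $x_{\xi_v}+s_vh$, where
$$\mu=\frac{(1-\varepsilon)M}K,\qquad x_\xi=(\mu+\kappa\xi,\ \mu+\kappa\xi,\ 2\kappa\xi),\qquad h=\mu a_0\,(1,-1,0).$$

**Step 4: The divergence for one chain.** Let $\Pi_x$ be the product Poisson law with mean $x$. Let $Q_0$ and $Q_1$ be the laws of one triple under the null and the alternative. Then
$$Q_0\ge\beta\,\Pi_{x_1},\qquad Q_1-Q_0=\mathbb E_\xi G_\xi,\qquad G_\xi=\tfrac12(\Pi_{x_\xi+h}+\Pi_{x_\xi-h})-\Pi_{x_\xi}.$$
Define the inner product $\langle y,y'\rangle=\sum_{i=1}^3y_iy_i'/(x_1)_i$, with norm $\|\cdot\|$. Summing the Poisson mass functions over all outcomes gives
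$$\sum\frac{\Pi_x\Pi_{x'}}{\Pi_{x_1}}=\exp\langle x-x_1,\,x'-x_1\rangle .$$
We have $\langle h,x_\xi-x_1\rangle=0$, $\|x_\xi-x_1\|^2\le4\kappa$, and $\|h\|^2\le2\mu^2a^2/\kappa\to0$. Therefore
$$\sum\frac{G_\xi^2}{\Pi_{x_1}}=e^{\|x_\xi-x_1\|^2}\bigl\{\cosh(\|h\|^2)-1\bigr\}=O(\mu^4a^4).$$
By Jensen's inequality, the chi-square divergence of $Q_1$ from $Q_0$ is $O(\mu^4a^4/\beta)=O(a^4m^3/K^3)$. For the $k$ independent triples together, it is at most
$$\exp\{O(a^4m^3/K^2)\}-1\le\exp\{O(c^4)\}-1 .$$
For $c$ small enough, the total variation distance between $Q_0^{\otimes k}$ and $Q_1^{\otimes k}$ is thus at most $0.3$.

**Step 5: Conclusion.** By Steps 3 and 4, the laws of the original data under the two priors are within $0.5+o(1)$ in total variation.

Suppose that a shift-robust interval meets the width requirement with some $w<c'a$. Consider the event that it contains $\pi f$ and has width at most $w$. Under the null prior, this event has probability at least $0.8$. Under the alternative, (13) shows that the interval misses $\theta$ on this event, so its probability is at most $0.1$. The difference of $0.7$ contradicts the total variation bound for large $K$. Hence $\mathcal W\ge c'a$. $\square$
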